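# Universality of parallel concatenations of bounded-size recurrent neural networks: a characterization of piecewise smooth Lipschitz activation functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reservoirs made of arbitrarily many uncoupled recurrent neural networks (RNNs) of one fixed size, followed by a linear readout. Inputs are bounded, $E$-dimensional and left-infinite, and errors are measured in the uniform norm. For a Lipschitz activation function that is $C^\infty$ outside finitely many points, we prove that such reservoirs can be universal if and only if the activation function is not algebraic. If it is not algebraic, contracting RNNs with $6E+16$ nodes give uniform strong universality for every compact class of fading memory filters. If it is algebraic, as the ReLU is, one smooth contracting system cannot be approximated with any fixed RNN size. The results are qualitative: we do not bound the number of RNNs or the size of the readout.

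## 1. Introduction

A reservoir system feeds an input sequence to a fixed recurrent system and trains only a readout (Jaeger, 2001). A simple way to obtain a large reservoir is to run many small ones, which we call blocks, side by side without connections. This is known as parallel concatenation or spatial multiplexing (Schwenker and Labib, 2009; Grigoryeva et al., 2014; Nakajima et al., 2019).

Yasumoto and Tanaka (2024) turned parallel concatenation into a method of proof. They showed that one concatenated RNN reservoir approximates a whole class of contracting systems when only its linear readout is adjusted, a property they named uniform strong universality. Their argument covers both the ReLU and monotone Lipschitz sigmoids. As the error decreases, it needs more blocks and also larger blocks.

We ask whether the blocks have to grow. In other words, can the number of blocks alone produce universality? Existing results that bear on this question fall into three groups.

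- The reservoir contains a coupled network whose size grows with the accuracy (Grigoryeva and Ortega, 2018; Gonon and Ortega, 2021; Cuchiero et al., 2022; Gonon et al., 2023; Yasumoto and Tanaka, 2024; Li and Yang, 2025).
- The recurrence is linear and simply structured, but a nonlinear stage reads a growing number of its coordinates (Boyd and Chua, 1985; Wang and Xue, 2023; Li et al., 2024; Pinna et al., 2026).
- The blocks are uncoupled, but the readout multiplies the outputs of different blocks (Monzani and Prati, 2024).

None of these answers the question. With bounded blocks and a linear readout, we can neither store a long input window in one block nor multiply the outputs of two blocks.

We show that the answer is decided by one property of the activation function. For feedforward networks, the classical criterion is that it should not be a polynomial (Leshno et al., 1993). Here, among piecewise smooth Lipschitz functions, the criterion is that its graph should not lie on an algebraic curve. Thus $\tanh$, $\arctan$, $\sin$, GELU and ELU give universality with bounded blocks. The ReLU, the softsign and $y/\sqrt{1+y^2}$ do not.

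Section 2 fixes the setting and Section 3 states the characterization. Sections 4 and 5 treat non-algebraic and algebraic activation functions, respectively. Section 6 discusses the results and Section 7 concludes. The appendices contain the remaining proofs.

Our contributions are as follows.

- We characterize the piecewise smooth Lipschitz activation functions for which bounded blocks are universal on left-infinite inputs (Theorem 5).
- We show that $6E+16$ nodes per block suffice for every Lipschitz activation function that is smooth and non-algebraic on some interval. The blocks can be contractions with arbitrarily small recurrent and input weights, and they can be drawn at random (Theorem 6 and Corollary 7).
- For every continuous algebraic activation function, we construct one smooth, strictly contracting target that defeats every block size (Theorem 13).

## 2. Preliminaries

### 2.1. Notations

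Let $\mathcal B\subset\mathbb R^E$ be a closed norm ball of positive radius centered at the origin. We index inputs by their lag. In $u=(u_0,u_1,\dots)$, the vector $u_t=(u_t^1,\dots,u_t^E)\in\mathcal B$ is the input $t$ steps before the present. The set $\mathcal U$ of these sequences is compact in the product topology. Let $\mathsf Su=(u_1,u_2,\dots)$. For a function $Z$ on $\mathcal U$, we write $Z_t=Z\circ\mathsf S^t$.

A causal time-invariant filter is determined by its present output $H(u)\in\mathbb R^D$. It has fading memory when $H\in C(\mathcal U,\mathbb R^D)$, and its uniform norm equals that of $H$ (Grigoryeva and Ortega, 2018). We identify the filter with $H$.

A measure always means a finite signed Borel measure. A measure $\mu$ *annihilates* a function $F$ if $\int F\,d\mu=0$. It annihilates a formal power series if it annihilates every coefficient. We often use the following consequence of the Weierstrass theorem: if $\mu$ annihilates all polynomials in a continuous map $Y:\mathcal U\to\mathbb R^n$, then it annihilates all bounded Borel functions of $Y$.

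### 2.2. Target dynamical systems

We use the target classes of Yasumoto and Tanaka (2024). Let $\mathcal X\subset\mathbb R^D$ be a closed norm ball centered at the origin. Fix $M,L>0$, a positive number $P$ smaller than the radius of $\mathcal X$, and a positive sequence $\Delta_T\to0$.

**Definition 1 (target classes).** Consider the following conditions on $g:\mathcal X\times\mathcal B\to\mathcal X$.

1. Each component has a representation $g_i(z)=g_i(0)+\int(e^{\mathrm i\omega\cdot z}-1)\tilde g_i(\omega)\,d\omega$ with $|g_i(0)|\le M$ and $\int\sup_{z\in\mathcal X\times\mathcal B}|\omega\cdot z|\,|\tilde g_i(\omega)|\,d\omega\le M$.
2. The map $g$ is $L$-Lipschitz in the state, and $\|g\|\le P$.
3. Any two trajectories driven by the same $T$ inputs end within $\Delta_T$ of each other.

The class $\mathcal G_{\mathrm c}$ consists of all maps satisfying 1–3. When $L<1$, the class $\mathcal G_{\mathrm{sc}}$ consists of all maps satisfying 1 and 2. The filter of $g$ is the solution of $H_g(u)=g(H_g(\mathsf Su),u_0)$.

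The filters of either class form a relatively compact subset of $C(\mathcal U,\mathbb R^D)$. Indeed, condition 1 gives a common Lipschitz constant for the maps $g$, and the dependence on old inputs is uniformly small. So the Arzelà–Ascoli theorem applies.

### 2.3. Approximating reservoir systems

Let $\sigma:\mathbb R\to\mathbb R$ be continuous, and apply it to vectors componentwise.

**Definition 2 (blocks).** A *$k$-node block* with parameter $\theta=(A,C,d)\in\mathbb R^{k\times k}\times\mathbb R^{k\times E}\times\mathbb R^k$ is the system
$$X_t=\sigma(AX_{t+1}+Cu_t+d).\tag{1}$$
It has the *echo state property* (ESP) if each $u\in\mathcal U$ admits exactly one bounded solution. We then write $X_\theta(u)=X_0$. The block is *contracting* if $\mathrm{Lip}(\sigma)\|A\|_2<1$. A *concatenation* of finitely many blocks has the state $(X_{\theta_1},\dots,X_{\theta_n})$, and its outputs are linear functions of that state.

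A contracting block has the ESP and a continuous filter. A concatenation of contracting blocks is itself a contracting RNN with a block-diagonal recurrent matrix.

Yasumoto and Tanaka write a block as $s\mapsto A\sigma(Bs+Cu+d)+e$. Its hidden nodes obey an equation of the form (1), and $s$ is an affine function of them. Constants are outputs of blocks with zero weights, unless $\sigma\equiv0$. So the two forms are equivalent for our purposes when $k$ counts hidden nodes.

### 2.4. Activation functions

**Definition 3.** The function $\sigma$ is *piecewise smooth* if it is $C^\infty$ outside a finite set. It is *algebraic* on an interval if $R(y,\sigma(y))=0$ there for some nonzero polynomial $R$. When no interval is named, we mean $\mathbb R$. A formal series $f(z)$ is *transcendental* if $R(z,f(z))\ne0$ for every nonzero polynomial $R$.

For example, the ReLU is algebraic because $\sigma(y)(\sigma(y)-y)=0$. At a point $d$ near which $\sigma$ is smooth, we write $\sigma_d(z)=\sum_j\sigma^{(j)}(d)z^j/j!$ for its Taylor series.

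## 3. Characterization of universality

### 3.1. Definition

**Definition 4 (universality).** A family of reservoirs has *weak universality* for a class of filters if, for every $\varepsilon>0$ and every filter in the class, some reservoir and some linear readout have uniform error at most $\varepsilon$. It has *uniform strong universality* if, for every $\varepsilon>0$, one reservoir serves the whole class and only the readout depends on the filter.

### 3.2. Result

**Theorem 5 (characterization).** *Let $\sigma$ be Lipschitz and piecewise smooth. The following statements are equivalent.*

- *(a) $\sigma$ is not algebraic.*
- *(b) Concatenations of contracting $(6E+16)$-node blocks have uniform strong universality for every relatively compact subset of $C(\mathcal U,\mathbb R^D)$, and in particular for $\mathcal G_{\mathrm c}$.*
- *(c) For some $k$, concatenations of $k$-node blocks with the ESP have weak universality for $\mathcal G_{\mathrm{sc}}$.*

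### 3.3. Outline of proof

Assume (a). If $\sigma$ were algebraic on each of its finitely many smooth pieces, the product of the corresponding polynomials would vanish on its whole graph. So $\sigma$ is non-algebraic on some piece. Theorem 6 below then shows that the block outputs span a dense subspace of $C(\mathcal U)$. Take a finite $\varepsilon/2$-net of the target class, approximate each of its elements within $\varepsilon/2$, and concatenate all the blocks used. This gives (b).

Statement (b) implies (c) because the filters of $\mathcal G_{\mathrm{sc}}$ are relatively compact. Theorem 13 shows that (c) implies (a). ∎

## 4. Non-algebraic activation functions

### 4.1. Result

Apart from the Lipschitz condition, the positive result uses $\sigma$ only on one interval. It does not assume analyticity, monotonicity or saturation.

**Theorem 6 (density).** *Let $\sigma$ be Lipschitz, and let it be $C^\infty$ and non-algebraic on an open interval $J$. Let $k\ge6E+16$ and $\epsilon_0>0$. Consider the contracting $k$-node blocks with $\|A\|_2,\|C\|_2<\epsilon_0$ and $d\in J^k$. The coordinates of their states span a dense subspace of $C(\mathcal U)$.*

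**Corollary 7 (random blocks).** *Under the assumptions of Theorem 6, draw $\theta_1,\theta_2,\dots$ independently from a distribution $\pi$ on the contracting parameters. Assume one of the following.*

1. *The support of $\pi$ contains the parameter set of Theorem 6.*
2. *$\sigma$ is real-analytic on $\mathbb R$, and $\pi$ has a density.*

*Then, almost surely, the following holds for every relatively compact class of fading memory filters and every $\varepsilon>0$. For some $n$, the concatenation of the first $n$ blocks approximates every filter in the class within $\varepsilon$.*

### 4.2. Outline of proof

#### 4.2.1. Overview

As in Cybenko (1989), it suffices to show that a measure annihilating all block outputs is zero. Differentiation with respect to the weights shows that such a measure also annihilates the outputs of a certain formal circuit. We use this circuit to recover all inputs up to any lag at which a previously unseen value occurs. A final argument shows that this information determines the measure.

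#### 4.2.2. A formal circuit

**Lemma 8.** *If $\sigma$ is $C^\infty$ and non-algebraic on $J$, then $\sigma_{d_*}$ is transcendental for some $d_*\in J$.*

Fix $f=\sigma_{d_*}$. Since $\sigma$ is not a polynomial on $J$, each derivative $\sigma^{(j)}$, $j\ge0$, is nonzero somewhere in $J$.

**Definition 9 (circuit).** Let $\ell,h\in\mathbb R^E$, $c\in\mathbb R$ and $b\in J$, and put $p_t=\ell\cdot u_t-c$. Let $a,a',\kappa,\xi_1,\dots,\xi_E,\gamma,\rho,\lambda$ be formal variables. Define
$$
\begin{aligned}
v_t&=1+a\,p_tv_{t+1},\\
y_t&=1+a'p_ty_{t+1},\\
x_t&=\textstyle\sum_{i=1}^E f(\xi_iv_t)\,u_t^i+\kappa\,p_tx_{t+1},\\
r_t&=\sigma_b(\gamma\,\ell\cdot u_t)+\rho\,r_{t+1},\\
m_t&=h\cdot u_t+\lambda\,m_{t+1}.
\end{aligned}\tag{2}
$$

These equations have unique solutions as power series in the formal variables. Each coefficient is a polynomial in $c$ and finitely many inputs. We say that a measure *annihilates the circuit* if it annihilates every monomial in $v_0,y_0,x_0,r_0,m_0$, including the constant 1, for all $\ell,h,c,b$.

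**Lemma 10 (emulation).** *Let $\mu$ annihilate the states of all blocks in Theorem 6. For every polynomial $\phi(u_0,u_1,u_2)$, the image of $\phi\mu$ under $\mathsf S^3$ annihilates the circuit.*

#### 4.2.3. Recovery of the inputs

The next lemma is the main step. The signal $r$ allows us to replace the constant $c$ by the input value $\ell\cdot u_n$. Then $p_n=0$, so the circuit restarts at lag $n$. Its computation has become finite, and we may expand it at *infinite* loop gain $a$. In that expansion $v_0,\dots,v_n$ have different orders of magnitude. The transcendence of $f$ then separates the contributions of the lags to $x_0$, one at a time.

**Lemma 11 (recovery).** *Let $\nu$ annihilate the circuit. Let $n\ge0$, $\ell,h\in\mathbb R^E$ and $\lambda\in(0,1)$, and put $m=\sum_{t\ge0}\lambda^th\cdot u_t$. For every bounded Borel function $\Phi$, the measure $\nu$ annihilates*
$$\mathbf 1\{\ell\cdot u_n\ne\ell\cdot u_t\text{ for all }t<n\}\;\Phi(u_0,\dots,u_n,m).\tag{3}$$

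An input sequence with only finitely many values has no such restarts at large lags. The signal $m$ is included to handle these sequences.

**Lemma 12.** *A measure that annihilates all functions (3) is zero.*

#### 4.2.4. Proof of Theorem 6

Let $\mu$ annihilate all the block states. By Lemmas 10–12, it annihilates $\phi(u_0,u_1,u_2)\psi(\mathsf S^3u)$ for every polynomial $\phi$ and every $\psi\in C(\mathcal U)$. These products span a dense subspace, so $\mu=0$. The Hahn–Banach and Riesz theorems give the result. ∎

## 5. Algebraic activation functions

### 5.1. Result

**Theorem 13 (non-universality).** *Let $\sigma$ be continuous and algebraic. For any $D\ge1$ and any choice of the constants defining $\mathcal G_{\mathrm{sc}}$, there are a $C^\infty$ map $g\in\mathcal G_{\mathrm{sc}}$ and numbers $\varepsilon_1,\varepsilon_2,\ldots>0$ with the following property. For every $k$, every concatenation of $k$-node blocks with the ESP has error at least $\varepsilon_k$ on $H_g$, whatever the number of blocks, their weights and the linear readout.*

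### 5.2. Outline of proof

All blocks of a given size satisfy one linear partial differential equation in the inputs, and a target can violate it. For a differential operator $Q$, let $Q^*$ be its formal adjoint.

**Lemma 14 (common differential equation).** *Let $F:\mathbb R^q\times\mathbb R^n\to\mathbb R$ be continuous and semialgebraic, with $n\ge q+2$. There is a nonzero linear differential operator $Q$ on $\mathbb R^n$, with polynomial coefficients, such that*
$$\int F(\vartheta,w)\,Q^*\phi(w)\,dw=0\qquad\text{for all }\vartheta\in\mathbb R^q,\ \phi\in C_c^\infty(\mathbb R^n).$$

**Lemma 15 (target).** *For $j\ge1$, let $Q_j$ be a nonzero linear differential operator with polynomial coefficients on $(\mathbb R^E)^{T_j}$. There are a $C^\infty$ map $g\in\mathcal G_{\mathrm{sc}}$ and test functions $\phi_j$ supported in $\mathcal B^{T_j}$ such that the first component of $H_g$ satisfies*
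$$I_j:=\int H_g^1(w,0,0,\dots)\,Q_j^*\phi_j(w)\,dw\ne0\qquad\text{for all }j.$$

*Proof of Theorem 13.* A continuous algebraic function of one variable is semialgebraic: outside a finite set, it follows one branch of its algebraic curve on each interval. Compositions of semialgebraic maps are semialgebraic (Bochnak et al., 1998, Chapter 2).

Fix $k$. Put $q=k^2+kE+2k$ and choose $T_k$ with $ET_k\ge q+2$. Consider inputs that vanish at all lags $t\ge T_k$. By the ESP, the state of a block at lag $T_k$ is a vector $z$ that does not depend on the later inputs $w$. The first coordinate of its present state is therefore a continuous semialgebraic function $F(\vartheta,w)$, where $\vartheta=(A,C,d,z)\in\mathbb R^q$. The other coordinates are obtained by permuting the nodes.

Take $Q_k$ from Lemma 14, and then take $g$ and $\phi_k$ from Lemma 15. Every output of every concatenation of $k$-node blocks has integral zero against $Q_k^*\phi_k$. Its uniform distance from $H_g^1$ is thus at least $|I_k|/\|Q_k^*\phi_k\|_{L^1}>0$. ∎

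## 6. Discussion

### 6.1. Size of the blocks

The block size must grow linearly with the input dimension.

**Proposition 16.** *For any continuous $\sigma$ and any $k<E$, concatenations of $k$-node blocks with the ESP do not have weak universality for $\mathcal G_{\mathrm{sc}}$.*

For the non-algebraic activation functions of Theorem 5, the least sufficient size therefore lies between $E$ and $6E+16$. We have not optimized the upper bound.

### 6.2. Other devices

The proof of Theorem 13 uses only that the $T$-step output is a continuous semialgebraic function of the inputs and of a number of parameters independent of $T$. It therefore also rules out universality for any one continuous semialgebraic family of state maps defined on Euclidean spaces. One applies Lemma 14 with the readout of a block counted among its parameters. State-affine systems of bounded dimension, with polynomial coefficients of bounded degree, are an example.

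### 6.3. Comparison with existing work

In Yasumoto and Tanaka (2024), each block approximates a target by itself and the readout selects one block. A cascade is added to ensure the ESP. Here the approximation comes from linear combinations of blocks, and the ESP follows from contraction. Theorem 13 shows that the growth of their blocks is unavoidable for the ReLU. Theorem 6 shows that it is avoidable for the logistic function, even when the targets are arbitrary fading memory filters.

The closest static result concerns ridge functions. Their span is dense exactly when no nonzero homogeneous polynomial vanishes on the permitted directions. This is due to Vostrecov and Kreines; see Lin and Pinkus (1993). Lemma 14 is a nonlinear counterpart of that obstruction.

The closest dynamical result that we know is that of Glückstad et al. (2025). They run one controlled differential equation from many initial states over a finite time interval. With nested exponential vector fields, they recover the signature up to order $N$ in dimension at least $N-1$. In our setting the dimension stays fixed, and the ESP removes the initial state as a resource.

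Several of our tools are classical. The finite differences in Lemma 10 follow Leshno et al. (1993). Lemma 8 adapts the Baire category argument of Corominas and Sunyer i Balaguer (1954). Lemma 14 combines elimination by dimension counting (Lipshitz, 1988; Zeilberger, 1990) with continuation in the exponent of a polynomial (Bernstein, 1972).

## 7. Conclusion

For piecewise smooth Lipschitz activation functions and bounded left-infinite inputs, uncoupled RNNs of bounded size with a linear readout are universal exactly when the activation function is not algebraic. In that case one block size, linear in the input dimension, works for every accuracy and every compact class of fading memory targets.

The results have three limitations. First, the density proof bounds neither the number of blocks nor the readout. It relies on cancellations, so it gives no guarantee of robustness to noise. Second, the least block size remains undetermined. Third, the characterization does not cover activation functions that are not piecewise smooth.

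## Appendix A. Proofs for non-algebraic activation functions

### A.1. Proof of Lemma 8

Suppose that no $\sigma_x$, $x\in J$, is transcendental. For each $x$, consider the polynomials $R$ such that $R(y,\sigma(y))$ vanishes to infinite order at $x$. They form a nonzero prime ideal containing no nonzero polynomial in $y$ alone. This ideal is therefore generated by an irreducible polynomial $R_x$, unique up to a scalar. Put $\delta(x)=\deg R_x$. The sets $F_j=\{\delta\le j\}$ are closed in $J$, as one sees by taking limits of normalized polynomials.

Let $\Omega$ be the open set of points near which $R_x$ is constant up to a scalar. We need two facts.

(i) On a component of $\Omega$, the common polynomial $R$ satisfies $R(y,\sigma(y))=0$. At an endpoint $x\in J$ of the component, this function vanishes to infinite order. Since $R$ is irreducible, $R_x$ is proportional to $R$.

(ii) If $\delta$ has a constant value $j$ on an open interval, then that interval lies in $\Omega$. To see this, let $V(y)$ be the vector of the functions $y^i\sigma(y)^{i'}$ with $i+i'\le j$, and identify $R_x$ with its coefficient vector. The derivatives $V^{(i)}(x)$, $i\ge0$, span the hyperplane orthogonal to $R_x$. A basis chosen among them stays independent nearby. So locally we can choose $R_x$ of unit length and smooth in $x$. Differentiating $R_x\cdot V^{(i)}(x)=0$ gives $\frac{dR_x}{dx}\cdot V^{(i)}(x)=0$ for all $i$. Thus $dR_x/dx$ is parallel to the unit vector $R_x$, and hence is zero.

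Suppose that $K=J\setminus\Omega$ is nonempty. By the Baire category theorem, there is a least $j$ such that $\emptyset\ne K\cap J'\subset F_j$ for some open interval $J'\subset J$. The closed set $F_{j-1}$ does not contain $K\cap J'$. So we can shrink $J'$ until $\delta=j$ on $K\cap J'\neq\emptyset$. Every point of $\Omega\cap J'$ lies in a component of $\Omega$ with an endpoint in $K\cap J'$. By (i), $\delta=j$ on all of $J'$. By (ii), $J'\subset\Omega$, a contradiction.

Thus $\Omega=J$. By (i), $\sigma$ is algebraic on $J$, contrary to the assumption. ∎

### A.2. Proof of Lemma 10

*Step 1: formal systems.* Let $F(z,u)$ be a vector of formal power series, with as many components as $z$. For a formal variable $s$, the equation
$$Z_t=F(sZ_{t+1},su_t)\tag{4}$$
has a unique solution as a power series in $s$. The coefficient of $s^N$ is a polynomial in finitely many inputs and finitely many coefficients of $F$. Call $F$ *null* if $\mu$ annihilates $Z_0$. A coefficientwise limit of null series is null.

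We claim that the Taylor series at the origin of any map $W\sigma(A'z+Cu+d)$ with $d\in J^k$ is null. For small real $s$, the block $(sA'W,sC,d)$ is one of those in Theorem 6. Its state solves
$$X=\sigma\bigl(s(A'W\,X\circ\mathsf S+Cu_0)+d\bigr).$$
By the implicit function theorem in $C(\mathcal U,\mathbb R^k)$, this solution is a $C^\infty$ function of $s$ near 0. The Taylor series of $WX$ in $s$ solves (4). Differentiating $\int WX\,d\mu=0$ at $s=0$ proves the claim.

*Step 2: the network.* Let $l,l'$ be affine functions of $(z,u)$. As $\epsilon\to0$,
$$\frac{\sigma(d+\epsilon l)-\sigma(d)}{\epsilon\sigma'(d)}\to l,\qquad
\frac{\sigma(d+\epsilon l+\epsilon l')-\sigma(d+\epsilon l)-\sigma(d+\epsilon l')+\sigma(d)}{\epsilon^2\sigma''(d)}\to ll',$$
together with all derivatives. In each formula, $d\in J$ is chosen so that the denominator is nonzero. One node with zero weights supplies all constant terms. Apart from that node, an affine function costs one node and a product of two affine functions costs three.

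For now, give the formal variables arbitrary real values. Let $b'\in J$, let $\omega$ be a real vector, and put
$$Y_t=(u_t,u_{t+1},u_{t+2},v_{t+3},y_{t+3},x_{t+3},r_{t+3},m_{t+3}).$$
The following table defines a series $F$. It expresses the coordinates of $Z_t$ through $u_t$ and the coordinates of $Z_{t+1}$.

| Coordinates of $Z_t$ | Expression | Nodes |
|---|---|---|
| $u_t,\ u_{t+1}$ | copies | $2E$ |
| $v_t$ | $1+ap_tv_{t+1}$ | 3 |
| $v_{t+1},\ v_{t+2}$ | copies | 2 |
| $w^i_{t+1}$, $1\le i\le E$ | $f(\xi_iv_{t+1})$ | $E$ |
| $x_{t+2}$ | $\sum_iw^i_{t+2}u^i_{t+2}+\kappa p_{t+2}x_{t+3}$ | $3E+3$ |
| $y_{t+2}$ | $1+a'p_{t+2}y_{t+3}$ | 3 |
| $r_{t+2}$ | $\sigma_b(\gamma\,\ell\cdot u_{t+2})+\rho r_{t+3}$ | 2 |
| $m_{t+2}$ | $h\cdot u_{t+2}+\lambda m_{t+3}$ | 1 |
| $o_t$ | $\sigma_{b'}(\omega\cdot Y_t)$ | 1 |

With the constant node, the total is $6E+16$. Any further nodes are left unused. Thus $F$ is a coefficientwise limit of the series in Step 1, and it is null.

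*Step 3: coefficients.* Each $s$-coefficient of the solution of (4) is a polynomial in $a,a',\kappa,\xi,\gamma,\rho,\lambda,\omega$. These parameters were arbitrary, so $\mu$ annihilates the coefficient of every monomial in $s$ and the parameters.

In the table, every feedback term and every argument of an infinite series carries one of these parameters as a factor. Hence a given monomial in the parameters occurs with only finitely many powers of $s$. We may therefore put $s=1$, which gives the signals (2).

It follows that $\mu$ annihilates $\sigma_{b'}(\omega\cdot Y_0)$. The coefficient of $\omega^\beta$ in this series is $\sigma^{(|\beta|)}(b')Y_0^\beta/\beta!$. Choosing $b'$ with $\sigma^{(|\beta|)}(b')\ne0$ shows that $\mu$ annihilates $Y_0^\beta$ for every multi-index $\beta$. This is the assertion. ∎

### A.3. Proof of Lemma 11

Fix $n,\ell,h,\lambda$ and an integer $j_0\ge0$, and put $\nu'=m^{j_0}\nu$. The expansion of $m^{j_0}$ in powers of $\lambda$ converges uniformly on $\mathcal U$. Hence $\nu'$ annihilates every monomial in $v_0,y_0,x_0,r_0$.

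*Step 1: restart at lag $n$.* Let $G(c,u)=\sum_ic^iG_i(u)$ be any coefficient of a monomial in $v_0,y_0,x_0$. The coefficient of $\gamma^e\rho^n$ in $r_0$ is $\sigma^{(e)}(b)(\ell\cdot u_n)^e/e!$. With a suitable $b$, we find that $\nu'$ annihilates $(\ell\cdot u_n)^eG(c,u)$ for all $e\ge0$ and all $c$. It then annihilates each $(\ell\cdot u_n)^eG_i$, and therefore also $(\ell\cdot u_n)^eG(\ell\cdot u_n,u)$.

From now on we substitute $c=\ell\cdot u_n$. Thus $p_t=\ell\cdot(u_t-u_n)$ and $p_n=0$. For $0\le t\le n$, the series $v_t$ becomes a polynomial in $a$ of degree at most $n-t$. Its coefficient of $a^{n-t}$ is
$$P_t=p_tp_{t+1}\cdots p_{n-1},\qquad P_n=1.$$
The same holds for $y_t$ with $a'$ in place of $a$. The series $x_t$ becomes a polynomial in $\kappa$, and we put $\kappa=1$:
$$x_t=\sum_{t'=t}^n p_t\cdots p_{t'-1}\sum_{i=1}^Ef(\xi_iv_{t'})\,u_{t'}^i.\tag{5}$$

*Step 2: localization.* The coefficient of $(a')^{ne}$ in $y_0^e$ is $P_0^e$. So $\nu'$ annihilates every monomial in $v_0,x_0$ multiplied by any polynomial in $(\ell\cdot u_n,P_0)$. The polynomial can then be replaced by any bounded Borel function.

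Fix $\delta>0$ and let $\mathcal K=\{u:|P_0(u)|\ge\delta\}$. On this compact set, none of $p_0,\dots,p_{n-1}$ vanishes. Let $\mathcal L$ denote coefficientwise integration over $\mathcal K$ against $\nu'$. Let $\mathcal A_t\subset C(\mathcal K)$ be the algebra of continuous functions of $(\ell\cdot u_n,P_0,u_0,\dots,u_{t-1})$. We have proved the case $t=0$ of the statement
$$\mathcal L(\varphi\,v_t^e\,x_t^N)=0\qquad\text{for all }\varphi\in\mathcal A_t\text{ and all integers }e,N\ge0.\tag{6}$$

*Step 3: expansion at infinite gain.* Assume (6) for some $t\le n$. Put $\tau=1/a$, and work with formal Laurent series in $\tau$ whose coefficients lie in $C(\mathcal K)$. The function $P_t=P_0/(p_0\cdots p_{t-1})$ is an invertible element of $\mathcal A_t$, and $\tau^{n-t}v_t/P_t=1+O(\tau)$. Therefore
$$v_t^{-1}=\frac{\tau^{n-t}}{P_t}\sum_{j\ge0}\Bigl(1-\frac{\tau^{n-t}v_t}{P_t}\Bigr)^j.$$
Each term is a polynomial in $v_t$ and $\tau$ with coefficients in $\mathcal A_t$. Only finitely many terms contribute to each power of $\tau$. Applying this to each $\xi$-coefficient of $x_t^N$ extends (6) to all $e\in\mathbb Z$.

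We now substitute $\xi_i=\eta_i/v_t$, where the $\eta_i$ are new formal variables. This multiplies the coefficient of $\xi^\beta$ by $v_t^{-|\beta|}$. Hence
$$\mathcal L\Bigl(\varphi\,v_t^e\Bigl(\sum_if(\eta_i)u_t^i+X\Bigr)^N\Bigr)=0,\tag{7}$$
where, by (5),
$$X=\sum_{t'=t+1}^np_t\cdots p_{t'-1}\sum_if(\eta_iv_{t'}/v_t)\,u_{t'}^i.$$
For $t'>t$ we have $v_{t'}/v_t=O(\tau)$. So the coefficient of $\eta^\beta$ in $X$ is $O(\tau^{|\beta|})$. Consequently, every $\tau$-coefficient of $\mathcal L(\varphi v_t^eu_t^\alpha X^j)$ is a *polynomial* in $\eta$. Here $u_t^\alpha=\prod_i(u_t^i)^{\alpha_i}$.

*Step 4: separation of one lag.* Expand (7) by the multinomial theorem and take the coefficient of any power of $\tau$. This gives a relation
$$\sum_{|\alpha|\le N}q_\alpha(\eta)\prod_if(\eta_i)^{\alpha_i}=0$$
with polynomials $q_\alpha$. Since $f$ is transcendental, the series $z^jf(z)^{j'}$ are linearly independent. So are their products in separate variables. Thus every $q_\alpha$ is zero. As $N$ was arbitrary,
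$$\mathcal L(\varphi\,v_t^e\,u_t^\alpha X^j)=0\qquad\text{for all }\varphi\in\mathcal A_t,\ e\in\mathbb Z,\ \alpha\in\mathbb N_0^E,\ j\ge0.\tag{8}$$

Suppose that $t<n$. The coefficient of $\eta^\beta$ in $X^j$ is $v_t^{-|\beta|}$ times the coefficient of $\xi^\beta$ in $(p_tx_{t+1})^j$. Since $e$ is arbitrary, (8) remains true with $X$ replaced by $p_tx_{t+1}$. The functions $\varphi u_t^\alpha$ span a dense subspace of $\mathcal A_{t+1}$, and $p_t$ is invertible in $\mathcal A_{t+1}$. Hence
$$\mathcal L(\varphi\,v_t^e\,x_{t+1}^j)=0\qquad\text{for all }\varphi\in\mathcal A_{t+1}.$$
Finally, $v_{t+1}=\tau(v_t-1)/p_t$. This proves (6) for $t+1$.

By induction we reach $t=n$. There, (8) with $e=j=0$ shows that $\mathcal L$ vanishes on all polynomials in $u_0,\dots,u_n$. Let $\delta\to0$, and recall that $j_0$ was arbitrary. The restriction of $\nu$ to $\{P_0\ne0\}$ then annihilates all polynomials in $(u_0,\dots,u_n,m)$, and hence all bounded Borel functions of them. ∎

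### A.4. Proof of Lemma 12

Let $\nu$ be such a measure. Call the lag $n$ *fresh* for $u$ if $u_n\notin\{u_0,\dots,u_{n-1}\}$. The lag 0 is always fresh.

For each $u$, Lebesgue-almost every $\ell$ separates the distinct entries of $u$. By Fubini's theorem, some $\ell$ does so for $|\nu|$-almost every $u$. With this $\ell$, the hypothesis gives
$$\int\mathbf 1\{n\text{ is fresh}\}\,\Phi(u_0,\dots,u_n,m)\,d\nu=0\tag{9}$$
for all $n,h,\lambda,\Phi$.

*Finitely many values.* Let $\mathcal U_n$ be the set of sequences whose last fresh lag is $n$. Then
$$\mathbf 1_{\mathcal U_n}=\mathbf 1\{n\text{ is fresh}\}-\sum_{n'>n}\mathbf 1\{n\text{ and }n'\text{ are consecutive fresh lags}\}.$$
The events in the sum are disjoint. Each summand is $\mathbf 1\{n'\text{ is fresh}\}$ times a Borel function of $u_0,\dots,u_{n'}$. By (9), the restriction of $\nu$ to $\mathcal U_n$ has zero image under $\Psi=(u_0,\dots,u_n,m)$.

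For rational $h$ and rational $\delta>0$, let $\mathcal U_{n,h,\delta}\subset\mathcal U_n$ be the subset on which $|h\cdot(u_t-u_{t'})|\ge\delta$ whenever $t,t'\le n$ and $u_t\ne u_{t'}$. This extra condition involves only $u_0,\dots,u_n$. So the restriction of $\nu$ to $\mathcal U_{n,h,\delta}$ also has zero image under $\Psi$.

On $\mathcal U_n$, every entry belongs to $\{u_0,\dots,u_n\}$. Suppose that two sequences in $\mathcal U_{n,h,\delta}$ first differ at a lag $t>n$. Their values of $m$ differ by at least
$$\lambda^t\Bigl(\delta-\frac{\lambda}{1-\lambda}\operatorname{diam}(h\cdot\mathcal B)\Bigr),$$
which is positive for small $\lambda$. For such $\lambda$, the map $\Psi$ is injective on $\mathcal U_{n,h,\delta}$. An injective Borel map between standard Borel spaces sends Borel sets to Borel sets (Kechris, 1995, Section 15.A). Hence $\nu$ vanishes on every Borel subset of $\mathcal U_{n,h,\delta}$. These countably many sets cover all sequences with finitely many values.

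*Infinitely many values.* The measure $\nu$ is now concentrated on sequences with infinitely many fresh lags. Given a continuous $\Phi(u_0,\dots,u_T)$, split its integral according to the first fresh lag greater than $T$. Every part vanishes by (9). Such functions are dense in $C(\mathcal U)$, so $\nu=0$. ∎

### A.5. Proof of Corollary 7

The contracting parameters form an open convex set. On this set, the map $\theta\mapsto X_\theta\in C(\mathcal U,\mathbb R^k)$ is continuous by the contraction principle. If $\sigma$ is real-analytic, this map is real-analytic by the analytic implicit function theorem.

Almost surely, the sample is dense in the support of $\pi$. Fix such a sample, and let $\mu$ annihilate all $X_{\theta_i}$. Then $\theta\mapsto\int X_\theta\,d\mu$ vanishes on the support. In case 2, the support has positive Lebesgue measure, so this analytic function vanishes identically. In both cases Theorem 6 gives $\mu=0$.

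The spans of the first $n$ blocks therefore increase to a dense subspace. Apply this to a finite $\varepsilon/2$-net of the target class. ∎

## Appendix B. Proofs of the obstructions

### B.1. Proof of Lemma 14

Write $z=(\vartheta,w)\in\mathbb R^{q+n}$. Since $F$ is semialgebraic, $R(z,F(z))=0$ for some nonzero polynomial $R(z,Y)$ (Bochnak et al., 1998, Chapter 2). We may take $R$ squarefree. Let $e\ge1$ be its degree in $Y$, and let $r(z)$ be its leading coefficient. There are polynomials $U,V$ such that $\Delta=UR+V\partial_YR$ is a nonzero polynomial in $z$ alone.

Where $r\Delta\ne0$, the continuous function $F$ is a simple root of $R$. It is therefore smooth there, with $\partial_iF=-(V\partial_iR)(z,F)/\Delta$. Put $\mathbf F=(1,F,\dots,F^e)^\top$, and reduce higher powers of $F$ by means of $R$. We obtain an even power $h\ge0$ of $r\Delta$ and polynomial matrices $M_i$ such that
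$$h\,\partial_i\mathbf F=M_i\mathbf F\qquad\text{on }\{h>0\}.$$

For a polynomial vector $\mathbf p(\zeta,z)$, it follows that
$$\partial_i\bigl(h^{\zeta-j}\,\mathbf p\cdot\mathbf F\bigr)=h^{\zeta-j-1}\bigl((\zeta-j)(\partial_ih)\mathbf p+h\,\partial_i\mathbf p+M_i^\top\mathbf p\bigr)\cdot\mathbf F.\tag{10}$$
Hence, for $|\alpha|,|\beta|\le N$,
$$w^\alpha\partial_w^\beta(h^\zeta F)=h^{\zeta-N}\,\mathbf p_{\alpha\beta}(\zeta,z)\cdot\mathbf F\qquad\text{on }\{h>0\},$$
where $\mathbf p_{\alpha\beta}$ has degree $O(N)$.

These vectors lie in a real vector space of dimension $O(N^{q+n+1})$. Their number is $\binom{N+n}{n}^2$, which has order $N^{2n}$. Since $2n\ge q+n+2$, they are linearly dependent for large $N$. So there is a nonzero operator $Q=\sum c_{\alpha\beta}w^\alpha\partial_w^\beta$ such that $Q(h^\zeta F)=0$ on $\{h>0\}$ for every $\zeta$.

Let $\zeta>N+1$. By (10), each derivative of $h^\zeta F$ of order $j\le N$ is locally $O(h^{\zeta-j})$, with $\zeta-j>1$. Its extension by zero is thus continuous, and differentiable with derivative zero on $\{h=0\}$. So $h^\zeta F$ is $C^N$ everywhere and $Q(h^\zeta F)=0$ everywhere. Integration by parts gives
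$$\int h(\vartheta,w)^\zeta F(\vartheta,w)\,Q^*\phi(w)\,dw=0.$$

The left side is holomorphic for $\operatorname{Re}\zeta>0$, so the identity holds for all $\zeta>0$. Letting $\zeta\downarrow0$ proves the lemma for every $\vartheta$ with $h(\vartheta,\cdot)\not\equiv0$. Such $\vartheta$ are dense, and continuity covers the others. ∎

### B.2. Proof of Lemma 15

Choose disjoint open balls $O_1,O_2,\dots$ in $\mathcal B$, and choose $\chi\in C_c^\infty(\mathbb R^D)$ equal to 1 on $\mathcal X$.

Fix $j$ and write $T=T_j$. We have $Q_je^{\omega\cdot w}=q_j(w,\omega)e^{\omega\cdot w}$ for a nonzero polynomial $q_j$. Choose $\omega$ and a point $w^*\in O_j^T$, with distinct entries $w_0^*,\dots,w_{T-1}^*$, such that $q_j(w^*,\omega)\ne0$. Take functions $\psi_t\in C_c^\infty(O_j)$ with disjoint supports and with $\psi_t=1$ near $w_t^*$. Put
$$G_j(x,u)=\chi(x)\Bigl(\psi_{T-1}(u)e^{\omega_{T-1}\cdot u}+x^1\sum_{t<T-1}\psi_t(u)e^{\omega_t\cdot u}\Bigr).$$

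Let $g=(\sum_j\epsilon_jG_j,0,\dots,0)$. Choose the positive numbers $\epsilon_j$ so small that the series converges in every $C^N$ norm and conditions 1 and 2 of Definition 1 hold. This is possible because each $G_j$ is smooth and compactly supported.

For $w$ near $w^*$, only $G_j$ acts during the last $T$ steps. Hence $H_g^1(w,0,0,\dots)=\epsilon_j^Te^{\omega\cdot w}$ there. Let $\phi_j\ge0$ be a nonzero test function supported so close to $w^*$ that this formula holds and $q_j(\cdot,\omega)$ has constant sign. Then
$$I_j=\epsilon_j^T\int q_j(w,\omega)e^{\omega\cdot w}\phi_j(w)\,dw\ne0.\qquad∎$$

### B.3. Proof of Proposition 16

Consider inputs that vanish at lags greater than $k$, and let
$$Q=\det\bigl(\partial/\partial u_t^i\bigr)_{0\le t\le k,\ 1\le i\le k+1}.$$
For any $k$-node block, there is a nonzero vector $c\in\ker C$ supported on the first $k+1$ coordinates. Every output $F$ of the block is continuous in $u_0,\dots,u_k$ and satisfies $\sum_ic_i\,\partial F/\partial u_t^i=0$ for each $t$, in the sense of distributions. A column operation in the determinant shows that $QF=0$. The operator $Q$ does not depend on the block. Lemma 15 and the last step in the proof of Theorem 13 now give a target that cannot be approximated. ∎
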